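# Minimax Expected Measure Confidence Sets Beyond the Range of the Pratt Interval

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Let $X\sim\mathcal N(\theta,1)$ with $|\theta|\le\tau$. Fix $\alpha\in(0,1/2)$ and write $z=z_{1-\alpha}$ and $c=z_{1-\alpha/2}$ for the standard normal quantiles. Evans, Hansen and Stark [2005] found the $1-\alpha$ confidence set of minimax expected length when $\tau\le2z$. We treat larger $\tau$.

For every $\tau$, the minimax procedure is unique and nonrandomized, and the least favorable prior is unique and has finite support. On a second range $2z<\tau\le\tau_2$ we find both exactly: the prior has two atoms and the procedure is an interval. For every $\tau>2c$, the minimax expected length is
$$2c+\frac2c\log\cos\frac{\pi}{N+1}+O\Big(\frac1{cN^3}\Big),\qquad N=\lceil\tau/c\rceil,$$
uniformly in $\alpha$. It therefore equals $2c-c\pi^2/\tau^2+O(c^2/\tau^3)$. For small $\alpha$ we show that the coefficient of $\tau^{-3}$ oscillates.

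We also treat shift families on $\mathbb R^n$ with finite variance and a regular highest density region. As a convex parameter set is dilated, the leading gain in expected volume is given by a Dirichlet eigenvalue.

## 2 Introduction

A bound on a parameter lets one shrink a confidence set without losing coverage. Evans, Hansen and Stark [2005], henceforth EHS, measured the possible saving by the worst-case expected size of the set. They showed that this minimax problem is dual to a Bayes problem, which is solved by inverting likelihood ratio tests.

### 2.1 The bounded normal mean

For a normal mean in $[-\tau,\tau]$, EHS proved that the interval of Pratt [1961], truncated to $[-\tau,\tau]$, is minimax if and only if $\tau\le2z$. They obtained a similar result for shift families with monotone likelihood ratios and small $\tau$. For larger $\tau$ they gave numerical approximations, and Schafer and Stark [2009] later developed a general Monte Carlo algorithm. We know of no exact solution or asymptotic formula for the minimax expected length when $\tau>2z$.

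More is known about point estimation. For squared error, the least favorable prior has finite support [Ghosh, 1964], and Casella and Strawderman [1981] identified ranges on which it has two or three atoms. Levit [1980] and Bickel [1981] found the $\tau^{-2}$ term of the minimax risk. Bickel [1981] and Berkhin and Levit [1980] treated vector means, where a Dirichlet eigenvalue appears.

Intervals of fixed length correspond to point estimation with zero-one loss, a problem solved by Zeytinoglu and Mintz [1984]. Levit's expansion covers this loss. It implies that the shortest fixed length is $2c-c\pi^2/\tau^2+o(\tau^{-2})$. These results give no lower bound for sets whose size depends on the data.

### 2.2 Improvements in expected length

Our lower bounds apply to all randomized confidence sets. They show that variable length always helps when $\tau>2z$, but that it saves only $O(c^2/\tau^3)$ once $\tau>2c$.

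Several ingredients come from the work above:

- Finite support is deduced from analyticity of the risk, as in point estimation.
- The two-point prior is verified by a sign-change argument of the kind used by Casella and Strawderman and by EHS.
- Our fixed-length intervals have the piecewise shifted form of Zeytinoglu and Mintz.
- Our priors for large $\tau$ are versions of the squared eigenfunction priors of Levit and Bickel.

The main new step is to bound the Bayes risk of a lattice prior by a sum of terms, each involving two adjacent atoms. Each term is close to a Jensen–Shannon divergence, and these divergences can be summed exactly.

We do not determine the minimax procedure exactly for $\tau>\tau_2$, nor whether it is always an interval there.

### 2.3 Outline

§3.1 fixes notation and states the results of EHS that we use. §§3.2–3.4 concern the normal mean, and §3.5 concerns other shift families. All proofs are in §4.

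## 3 Principal Results

### 3.1 Framework, Notation and Assumptions

A *procedure* is a jointly measurable function $d(\zeta,x)\in[0,1]$, the chance that the confidence set contains $\zeta\in\Theta$ when $X=x$. It must satisfy $\mathbb E_\zeta d(\zeta,X)\ge1-\alpha$ for almost every $\zeta$. Procedures that agree almost everywhere are identified. For a prior $Q$ on $\Theta$, put
$$\ell_d(x)=\int_\Theta d(\zeta,x)\,d\zeta,\qquad \mathbb L_\theta(d)=\mathbb E_\theta\ell_d(X),\qquad \mathbb L_Q(d)=\int\mathbb L_\theta(d)\,Q(d\theta).$$
The minimax value is $R(\tau)=\inf_d\sup_{\theta\in\Theta}\mathbb L_\theta(d)$.

Except in §3.5 and §4.6, $X\sim\mathcal N(\theta,1)$, $\Theta=[-\tau,\tau]$ and $0<\alpha<1/2$, so that $c>0.67$. The standard normal density and cdf are $\varphi$ and $\Phi$. The letter $C$ denotes an absolute constant whose value may change.

We use two results of EHS, numbered as in their technical report.

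**(E1)** (Lemmas 1 and 2, Corollary 1.) The procedures form a weak-star compact set on which each $\mathbb L_Q$ is lower semicontinuous. $\mathbb L_Q$ is minimized by the procedure $d^Q$ that tests each $\zeta$ with the most powerful level $\alpha$ test against the $Q$-mixture. Moreover $R(\tau)=\sup_Q\mathbb L_Q(d^Q)$.

**(E2)** (Corollary 2.) The truncated Pratt procedure $d^{\delta_0}$ is minimax if and only if $\tau\le2z$.

### 3.2 The minimax procedure for arbitrary $\tau$

**Theorem 1.** *For every $\tau>0$ there is exactly one minimax procedure, and it is nonrandomized. There is exactly one least favorable prior. It is symmetric and has finite support, and it is a point mass if and only if $\tau\le2z$. If $\tau>2z$, no procedure satisfies $\ell_d(x)\le R(\tau)$ for all $x$. In particular, no fixed-length interval is then minimax.*

### 3.3 The exact solution on a second range

Let $0<\mu\le z$. For $|\zeta|<\mu$, the equations
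$$\Phi(b-\zeta)-\Phi(a-\zeta)=1-\alpha,\qquad e^{-\zeta a}\cosh\mu a=e^{-\zeta b}\cosh\mu b$$
have a unique solution $(a,b)$. Write $b=b_\mu(\zeta)$, and set $b_\mu(\zeta)=\zeta+z$ for $\zeta\le-\mu$. We shall see that $b_\mu$ is an increasing bijection from $(-\infty,\mu)$ onto $\mathbb R$. Let $l_\mu$ be its inverse.

Put $k_\mu(x)=\varphi(x-\mu)-\varphi(x+\mu)$, and define $T(\mu)>z$ by
$$\int_0^{T(\mu)-z}k_\mu(x)\,dx=\int_{-z}^{\mu}k_\mu(b_\mu(\zeta))\,d\zeta.\tag{1}$$

**Theorem 2.** *$T$ is a continuous increasing bijection from $(0,z]$ onto $(2z,\tau_2]$, where $\tau_2=T(z)$. If $\tau=T(\mu)$, the least favorable prior is $\frac12(\delta_{-\mu}+\delta_\mu)$ and the minimax procedure is the interval*
$$[\,l_\mu(X),\,-l_\mu(-X)\,]\cap[-\tau,\tau].$$
*The minimax value is $R(\tau)=\mathbb E_\mu\{\min(|X|+z,\tau)-l_\mu(|X|)\}$.*

**Remark.** For $\alpha=0.05$ we have $2z\approx3.29$, and a coarse quadrature gives $\tau_2\approx4.2$. This figure is only illustrative and is not used below. We do not claim that the two-point prior ceases to be least favorable at $\tau_2$.

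### 3.4 A uniform formula for the minimax length

Let $R_{\rm fix}(\tau)$ be the infimum of those $r$ for which some nonrandomized $1-\alpha$ confidence interval always has length at most $r$. For real $\nu\ge2$, define
$$r_\nu=2c+\frac2c\log\cos\frac\pi{\nu+1}.$$

**Theorem 3.** *Let $N=\lceil\tau/c\rceil$.*

1. *There is an absolute constant $C$ such that, for all $\alpha\in(0,1/2)$ and $\tau>2c$,*
$$r_N-\frac C{cN^3}\le R(\tau)\le R_{\rm fix}(\tau)\le r_N+\frac C{cN^3}.\tag{2}$$
2. *As $\alpha\to0$, (2) holds with $o(1)$ in place of $C$, uniformly over all $\tau>c$ that satisfy $(N-1)c+\sqrt{2\log c}\le\tau\le Nc-1$.*

Thus at high confidence levels the graph of $R$ is close to a staircase whose steps have width $c$.

**Corollary 1.** *Uniformly in $\alpha\in(0,1/2)$ and $\tau>2c$,*
$$R(\tau)=2c-\frac{c\pi^2}{\tau^2}+O\Big(\frac{c^2}{\tau^3}\Big).$$
*For every sufficiently small $\alpha$, the quantity $\tau^3\{R(\tau)-2c+c\pi^2/\tau^2\}$ has no limit as $\tau\to\infty$.*

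For small $\alpha$, then, the order of the remainder is exact, and the expansion in powers of $1/\tau$ cannot be continued.

### 3.5 Other shift families and higher dimensions

Now let $X-\theta$ have density $f$ on $\mathbb R^n$. Let $\Theta=\tau\overline U$, where $U$ is a bounded convex open set containing $0$. We make the following assumption.

**(A)** The density $f$ is continuous, vanishes at infinity and has finite second moment. For some $k>0$, the set $A=\{f>k\}$ has probability $1-\alpha$. Near $\Sigma=\{f=k\}$, $f$ is $C^2$ and $\nabla f\ne0$.

Let $V$ be the volume of $A$. Let $m$ be surface measure on $\Sigma$ (counting measure if $n=1$) divided by $|\nabla\log f|$, and let $\bar\omega$ be the barycenter of $m$. Put
$$M=\int_\Sigma(\omega-\bar\omega)(\omega-\bar\omega)^{\mathsf T}m(d\omega),\qquad 
\lambda=\inf\Big\{\int\nabla u^{\mathsf T}M\nabla u:\ u\in C_c^\infty(U),\ \int u^2=1\Big\}.$$
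The matrix $M$ is positive definite because $\Sigma$ does not lie in a hyperplane.

**Theorem 4.** *Under (A), with $f$, $\alpha$ and $U$ fixed,*
$$R(\tau)=V-\frac{2\lambda}{\tau^2}+o(\tau^{-2})\qquad(\tau\to\infty).$$
*The upper bound is attained by nonrandomized sets whose volume obeys it for every value of $X$.*

For the standard normal density on $\mathbb R^n$, $M$ is $V$ times the identity matrix. If $n=1$, $\Theta=[-\tau,\tau]$ and $A=(q_-,q_+)$, the theorem reads
$$R(\tau)=V-\frac{\pi^2V^2}{2\{|(\log f)'(q_-)|+|(\log f)'(q_+)|\}\,\tau^2}+o(\tau^{-2}).$$
This covers the logistic and double exponential families. Neither symmetry nor monotone likelihood ratios are required, but the uniform family is excluded.

## 4 Proofs

### 4.1 Theorem 1

Define $w(s)$ by $\Phi(s+w)-\Phi(s-w)=1-\alpha$. Then $w$ is smooth and even, $w(0)=c$, and
$$w'(s)=\tanh(s\,w(s)).\tag{3}$$
Hence $w\ge c$, and both endpoints $s\pm w(s)$ increase with $s$. The intervals of standard normal probability $1-\alpha$ are the intervals $[s-w(s),s+w(s)]$ together with their limits $(-\infty,z]$ and $[-z,\infty)$. We index these two limits by $s=-\infty$ and $s=\infty$.

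**Lemma 1.** *Let $\theta_-\le\theta_+$ be the extreme points of the support of $Q$, and let $\psi(x)=\log\int e^{\theta x-\theta^2/2}Q(d\theta)$. The Bayes procedure $d^Q$ is unique and nonrandomized. For $Q\ne\delta_\zeta$, its acceptance region $[a(\zeta),b(\zeta)]$ is as follows.*

- *If $\zeta\le\theta_-$, it is $(-\infty,\zeta+z]$. If $\zeta\ge\theta_+$, it is $[\zeta-z,\infty)$.*
- *If $\theta_-<\zeta<\theta_+$, it has endpoints $\zeta+s\pm w(s)$, where $s=s(\zeta)$ is the unique solution of*
$$\psi(b)-\psi(a)=\zeta(b-a).\tag{4}$$

*The function $s$ is smooth, and $s(\zeta)\to\pm\infty$ as $\zeta\to\theta_\pm$. Its derivative has the sign of $1-\{\psi'(b)-\psi'(a)\}/(b-a)$.*

**Proof.** The likelihood ratio of the mixture to $\mathcal N(\zeta,1)$ is proportional to $\exp\{\psi(x)-\zeta x\}$. This function is analytic and nonconstant, so the Neyman–Pearson test is unique and nonrandomized. Since $\theta_-\le\psi'\le\theta_+$, the ratio is monotone when $\zeta\notin(\theta_-,\theta_+)$.

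Otherwise $\psi''>0$ and $\psi'$ has range $(\theta_-,\theta_+)$. The acceptance region is then a bounded interval satisfying (4). The chord slope $S(a,b)=\{\psi(b)-\psi(a)\}/(b-a)$ has positive partial derivatives, whose sum is $\{\psi'(b)-\psi'(a)\}/(b-a)$. This gives uniqueness of $s$. The implicit function theorem gives its smoothness and the sign of $s'$.

Finally, $\zeta=S(a,b)<\psi'(b)$, so $b\to\infty$ as $\zeta\uparrow\theta_+$. The other limit is symmetric. □

**Proof of Theorem 1.** By (E1), a minimax procedure $d^*$ exists. The map $Q\mapsto\mathbb L_Q(d^Q)$ is an infimum of weakly continuous functions, so a least favorable prior $Q$ also exists. For any such pair, $d^*$ is Bayes for $Q$, and $Q$ is concentrated on $\{\theta:\mathbb L_\theta(d^*)=R(\tau)\}$. By Lemma 1, $d^*=d^Q$ is unique and nonrandomized. It is therefore invariant under reflection.

It follows that $\delta_0$ is the only point mass that can be least favorable. If $\tau\le2z$, (E2) shows that the acceptance regions of $d^*$ are half-lines, so Lemma 1 forces $Q=\delta_0$. If $\tau>2z$, (E2) shows that $\theta_-<\theta_+$. We assume $\tau>2z$ from now on.

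*Finite support.* We always have $a(\zeta)\le\zeta-z$. So for $x\ge\tau-z$,
$$\ell_{d^*}(x)=\tau-\theta_++\big|\{\zeta\in[-\tau,\theta_+):b(\zeta)\ge x\}\big|.$$
The last term tends to $0$ as $x\to\infty$. It is always positive, because $b(\zeta)\to\infty$ as $\zeta\uparrow\theta_+$. Thus $\ell_{d^*}$ is not almost everywhere constant.

By completeness of the normal family, the entire function $\theta\mapsto\mathbb L_\theta(d^*)$ is not constant. It takes the value $R(\tau)$ at only finitely many points of $\Theta$, so $Q$ has finite support.

A procedure with $\ell_d\le R(\tau)$ would be minimax and hence equal to $d^*$. Evaluating its risk at an atom of $Q$ would force $\ell_{d^*}=R(\tau)$ almost everywhere, which we have ruled out.

*Uniqueness of the prior.* Let $Q_1$ and $Q_2$ be least favorable, with corresponding functions $\psi_1$ and $\psi_2$. They have the same Bayes procedure, hence the same $\theta_\pm$, $a$ and $b$. By (4), the analytic function $\rho=\psi_1-\psi_2$ satisfies $\rho(a(\zeta))=\rho(b(\zeta))$ on $(\theta_-,\theta_+)$. Since the supports are finite, there is $\gamma>0$ such that
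$$\psi_i(x)=\theta_+x+\kappa_i+O(e^{-\gamma x})\qquad(x\to\infty).$$

Let $\zeta\uparrow\theta_+$. Then $b\to\infty$ and $a\to a_*=\theta_+-z$. Hence $\rho(a_*)=\kappa_1-\kappa_2$ and $\rho(a)-\rho(a_*)=O(e^{-\gamma b})$. By (4),
$$(\theta_+-\zeta)(b-a)\to\psi_1(a_*)-\theta_+a_*-\kappa_1.$$
This limit is positive because $Q_1$ has an atom below $\theta_+$.

Since $a_*-a\ge\theta_+-\zeta>0$, we get $b\ge\gamma'/(a_*-a)$ for some $\gamma'>0$ and all $\zeta$ near $\theta_+$. So $\rho-\rho(a_*)$ vanishes to infinite order at $a_*$, and $\rho$ is constant. The two mixture densities are then proportional, hence equal, and $Q_1=Q_2$. Symmetry follows from uniqueness. □

### 4.2 Theorem 2

Apply Lemma 1 to $Q=\frac12(\delta_{-\mu}+\delta_\mu)$. Here $\psi'(x)=\mu\tanh\mu x$, and (4) is the equation that defines $b_\mu$. We have
$$\psi'(b)-\psi'(a)<2\mu<2c\le b-a,$$
so $s'>0$ and $b_\mu'>1$ on $(-\mu,\mu)$. Also, $b_\mu$ is continuous at $-\mu$ and tends to $\infty$ at $\mu$. Hence $l=l_\mu$ is well defined, with
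$$l(x)=x-z\quad(x\le z-\mu),\qquad 0<l'(x)<1\quad(x>z-\mu).$$
The right side of (1) equals $\int_0^\infty l'k_\mu$, which lies strictly between $0$ and $\int_0^\infty k_\mu$. So $T(\mu)$ is well defined.

Let $\tau=T(\mu)$. By symmetry $a(\zeta)=-b(-\zeta)$, so $d^Q$ is the interval in the theorem. Its length $\ell$ is even and Lipschitz. Because $\mu\le z<\tau$,
$$\ell(x)=\min(x+z,\tau)-l(x)\qquad(x\ge0).$$
Thus $\ell'\ge0$ on $(0,\tau-z)$ and $\ell'<0$ on $(\tau-z,\infty)$. For $\theta>0$,
$$\frac d{d\theta}\mathbb L_\theta(d^Q)=\int_0^\infty\ell'(x)k_\theta(x)\,dx,$$
and (1) says that this derivative vanishes at $\theta=\mu$. With $\rho=k_\theta/k_\mu$, the derivative therefore equals
$$\int_0^\infty\ell'(x)k_\mu(x)\{\rho(x)-\rho(\tau-z)\}\,dx.$$

The ratio $\rho(x)$ is proportional to $\sinh\theta x/\sinh\mu x$. It increases in $x$ if $\theta>\mu$ and decreases if $\theta<\mu$. So the risk increases on $[0,\mu]$ and decreases on $[\mu,\infty)$, and its maximum is $\mathbb L_Q(d^Q)$. Hence $d^Q$ is minimax and $Q$ is least favorable.

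Theorem 1 now shows that $T(\mu)>2z$ and that $T$ is injective. Continuity of $T$ follows from (1) by bounded convergence.

Since $|k_\mu|\le C\mu$, the right side of (1) is $\int_0^{z-\mu}k_\mu+O(\mu^2)$. As $\mu\downarrow0$, $k_\mu(x)/(2\mu)\to x\varphi(x)$ in $L_1(0,\infty)$. Dividing (1) by $2\mu$ gives $T(\mu)\to2z$. A continuous injection with these properties is increasing and has range $(2z,T(z)]$. □

### 4.3 The upper bound in Theorem 3

Write the interval with index $s$ as $[-c+\eta/c,\ c+\xi/c]$. With $\sigma=cs$ and $\Omega(\sigma)=c\{w(s)-c\}$, we have
$$\eta=\sigma-\Omega,\qquad \xi=\sigma+\Omega.$$
Both increase with $\sigma$ and vanish at $\sigma=0$. Replacing $\sigma$ by $-\sigma$ sends $(\eta,\xi)$ to $(-\xi,-\eta)$.

**Lemma 2.** *For every $\sigma\in[-\infty,\infty]$, $e^\eta+e^{-\xi}\le2$. If $\sigma\le0$ and $y=1-e^\eta$, then*
$$e^\xi\le\frac1{1+y}+\frac{C_0y^4}{c^2},$$
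*where $C_0$ is an absolute constant.*

**Proof.** By (3), $\Omega'=\tanh(\sigma+\sigma\Omega/c^2)$. This gives $0\le\Omega\le|\sigma|$, and then $\Omega\le C\sigma^2$. The even function $E=\Omega-\log\cosh\sigma$ satisfies
$$0\le E'\le c^{-2}\sigma\,\Omega\,\mathrm{sech}^2\sigma\qquad(\sigma\ge0).$$
Hence $0\le E\le Cc^{-2}\min(\sigma^4,1)$. The first claim follows from the identity $e^\eta+e^{-\xi}=2e^{-E}$.

If $\sigma\le0$, the same identity gives $e^{-\xi}\ge1+y-2E$. Both $e^{-\xi}$ and $1+y$ are at least $1$, so $e^\xi\le(1+y)^{-1}+2E$. Finally, $|\sigma|\le|\eta|$ implies $\min(\sigma^4,1)\le Cy^4$. Infinite $\sigma$ is handled by taking limits. □

**Proposition 1.** *Let $K=1152\,C_0/c^2$. If $N\ge2$ is an integer and $\tau\le Nc-1.5/c$, then $R_{\rm fix}(\tau)\le r_{N+2K}$.*

**Proof.** Put
$$\beta=\frac{\pi}{N+1+2K},\qquad e^\delta=\sec^2\beta\le4,\qquad r=r_{N+2K}=2c-\frac\delta c.$$
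We first find $\sigma_0,\dots,\sigma_{N-1}$ whose endpoints satisfy
$$\eta_j\ge\xi_{j-1}+\delta\qquad(1\le j\le N-1).\tag{5}$$

On $(0,\pi)$ let $\Psi(\vartheta)=1-\tan\beta\cot\vartheta$. Then
$$\Psi(\vartheta+\beta)\{2-\Psi(\vartheta)\}=e^\delta,\qquad\Psi'(\vartheta)\ge\beta/\vartheta^2.$$
Let $m=\lfloor N/2\rfloor$, $t_j=j+\max(1,K)$, and $\vartheta_j=\beta(t_j+K/t_0-K/t_j)$. These satisfy
$$t_j\le\vartheta_j/\beta\le\min(t_j+1,\ j+1+K).$$
For $j<m$ we have $\beta\le\vartheta_j<\pi/2$, so we can choose $\sigma_j\le0$ with $e^{\eta_j}=\Psi(\vartheta_j)$. Then $y_j=\tan\beta\cot\vartheta_j\le2/t_j$.

For $1\le j\le m$, Lemma 2 gives
$$e^{\delta+\xi_{j-1}}\le\Psi(\vartheta_{j-1}+\beta)+\frac{64C_0}{c^2t_{j-1}^4}\le\Psi(\vartheta_j).$$
The second inequality holds because
$$\Psi(\vartheta_j)-\Psi(\vartheta_{j-1}+\beta)\ge\frac{K}{t_{j-1}t_j(t_j+1)^2}\ge\frac K{18t_{j-1}^4}.$$
This proves (5) for $j<m$.

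Set $\sigma_{N-1-j}=-\sigma_j$ for $j<m$, and set $\sigma_m=0$ if $N$ is odd. By reflection, only the case $j=m$ remains.

- If $N$ is odd, then $\vartheta_m\le\pi/2$. So $e^{\delta+\xi_{m-1}}\le1=e^{\eta_m}$.
- If $N$ is even, then $\vartheta_m\le(\pi+\beta)/2$, where $\Psi$ takes the value $\sec\beta=e^{\delta/2}$. So $\xi_{m-1}\le-\delta/2$, and $\eta_m=-\xi_{m-1}\ge\xi_{m-1}+\delta$.

Thus (5) holds. In particular, the $\sigma_j$ increase.

Since $-\log\cos x\le\frac23x^2$ on $[0,\pi/3]$, we have $Nr/2\ge Nr_N/2\ge Nc-1.5/c\ge\tau$. So $N$ consecutive blocks of length $r$, starting at $-\tau$, cover $\Theta$. For $\zeta$ in block $j\in\{0,\dots,N-1\}$, use the acceptance region
$$[a(\zeta),b(\zeta)]=[\zeta-c+\eta_j/c,\ \zeta+c+\xi_j/c].$$
The coverage is $1-\alpha$. Both endpoints increase with $\zeta$, so the confidence set is an interval.

If $\zeta+r<\zeta'$, then (5) gives $b(\zeta)\le a(\zeta+r)<a(\zeta')$. So $\zeta$ and $\zeta'$ are never both accepted, and the length is at most $r$. □

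### 4.4 The lower bound in Theorem 3

Let $\mathcal C=\{(\eta,\xi):e^\eta+e^{-\xi}\le2\}$, with infinite values allowed. Let $h_t(x)=c\{\Phi(t+x/c)-\Phi(t)\}$. For $p,q\ge0$, define
$$\Gamma(p,q)=\int_{\mathbb R}\sup_{\mathcal C}\{p\,h_t(\eta)-q\,h_t(\xi)\}\,dt,$$
$$J(p,q)=\sup_{\mathcal C}\{p\eta-q\xi\}=p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}.$$
Both functions are convex and positively homogeneous. Both are symmetric; for $\Gamma$, substitute $(t,\eta,\xi)\to(-t,-\xi,-\eta)$. The supremum defining $\Gamma$ is nonnegative because $(0,0)\in\mathcal C$.

**Lemma 3.** *There is a bounded function $\chi(c)$, tending to $0$ as $c\to\infty$, such that*
$$\Gamma(p,q)\le J(p,q)+C(p+q)\min\{\varepsilon^4,\chi(c)\},\qquad\varepsilon=\frac{|p-q|}{p+q}.$$

**Proof.** We may take $p=1+\varepsilon$ and $q=1-\varepsilon$. Write $G=p\,h_t(\eta)-q\,h_t(\xi)$. On $\mathcal C$ we have $\xi\ge-\log(2-e^\eta)\ge\eta$. So points with $\eta<0$ give $G\le0$ and can be discarded.

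For $0\le\eta\le\log2$, the power series of $-\log(2-e^\eta)$ has nonnegative coefficients. Its first three terms give
$$\xi\ge\xi_*:=\eta+\eta^2+\eta^3,\qquad \xi_*<2.$$

Put $\kappa=t/c$ and $e_t(x)=h_t'(x)/\varphi(t)=\exp\{-\kappa x-x^2/(2c^2)\}$. There is $D=Ce^{C|t|}$ such that $|\kappa|\le D$ and, on $[0,2]$,
$$D^{-1}\le e_t(x)\le D,\qquad|e_t(x)-1+\kappa x|\le Dx^2.$$
In particular $G\le2D\varphi(t)$, which is integrable. So $\Gamma\le C$, and the $\varepsilon^4$ bound holds for $\varepsilon\ge1/2$.

Let $\varepsilon<1/2$. We have
$$G\le2\varepsilon h_t(\eta)-(1-\varepsilon)\{h_t(\xi_*)-h_t(\eta)\}.$$
If the right side is positive, then $2\varepsilon D\eta>\eta^2/(2D)$, so $\eta\le4D^2\varepsilon$. Expanding it for such $\eta$,
$$\frac G{\varphi(t)}\le\varepsilon^2-(\varepsilon-\eta)^2+(1-\kappa)\eta^2(\varepsilon-\eta)+CD(\varepsilon\eta^3+\eta^4).$$
The second and third terms sum to at most $(1-\kappa)^2\eta^4/4$. Hence $G\le\varphi(t)(\varepsilon^2+CD^{10}\varepsilon^4)$. Integrating in $t$ and using $J\ge\varepsilon^2$ gives $\Gamma\le J+C\varepsilon^4$.

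Now fix $\varepsilon$ and $t$, and let $c\to\infty$. Then $h_t(x)\to\varphi(t)x$ uniformly on bounded sets. Replacing $\xi$ by $\min(\xi,L)$ can only increase $G$. So for every $L>0$,
$$\limsup_{c\to\infty}\ \sup_{\mathcal C} G\le\varphi(t)\max\{J,\ p\log2-qL\}.$$
For large $L$ the maximum equals $J$, also when $q=0$. Dominated convergence gives $\limsup\Gamma\le J$.

This bound is uniform in $\varepsilon\in[0,1]$. Indeed, $\Gamma$ is convex in $\varepsilon$, so it lies below its chords on any finite grid, and $J$ is uniformly continuous. We may therefore take $\chi(c)=\sup_\varepsilon(\Gamma-J)_+$. □

**Proposition 2.** *There is a bounded function $\chi_1(c)$, tending to $0$ as $c\to\infty$, with the following property. If $N\ge2$ is an integer and $\Delta=\tau-(N-1)c\ge0$, then*
$$R(\tau)\ge r_N-\frac1{N^3}\Big\{\frac{\chi_1(c)}c+\frac{C\varphi(\Delta)}{1+\Delta^2}\Big\}.$$

**Proof.** Let $\beta=\pi/(N+1)$. For $0\le j\le N$, put
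$$\theta_j=(2j-N)c,\qquad p_j=\frac{2\sin j\beta\,\sin(j+1)\beta}{(N+1)\cos\beta}.$$
Then $p_0=p_N=0$, $p_j=p_{N-j}$ and $\sum p_j=1$. So $Q=\sum p_j\delta_{\theta_j}$ is a prior on $\Theta$. For $0\le j<N$ and $i=\min(j+1,N-j)$,
$$p_j+p_{j+1}=\frac{4\sin^2i\beta}{N+1}\le\frac{Ci^2}{N^3},\qquad\frac{|p_{j+1}-p_j|}{p_j+p_{j+1}}=\tan\beta\cot i\beta\le\frac2i.\tag{6}$$
For $0<j<N$,
$$\frac{2p_j}{p_{j-1}+p_j}\cdot\frac{2p_j}{p_j+p_{j+1}}=\sec^2\beta.$$
Collecting the terms that multiply each $p_j$ gives
$$\sum_{j=0}^{N-1}J(p_j,p_{j+1})=-2\log\cos\beta.\tag{7}$$

By Lemmas 1 and 2, the Bayes acceptance region for $\zeta$ is $[\zeta-c+\eta/c,\ \zeta+c+\xi/c]$ for some $(\eta,\xi)\in\mathcal C$. Put $t_j=\zeta-c-\theta_j$. Since $\theta_{j+1}=\theta_j+2c$, the probability of this region under the mixture is
$$\sum_{j=0}^{N-1}\{p_{j+1}\Phi(t_j+\xi/c)-p_j\Phi(t_j+\eta/c)\}.$$
The truncated conventional interval $d_T=[X-c,X+c]\cap\Theta$ corresponds to $\eta=\xi=0$. Subtract the two probabilities, bound each summand by its supremum over $\mathcal C$, and integrate in $\zeta$. This gives
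$$\mathbb L_Q(d_T)-\mathbb L_Q(d^Q)\le\frac1c\sum_{j=0}^{N-1}\Gamma(p_j,p_{j+1})\le\frac1c\Big\{-2\log\cos\beta+\frac{\chi_1(c)}{N^3}\Big\}.$$
In the last step we used (6), (7) and Lemma 3, with
$$\chi_1(c)=C\sum_{i\ge1}i^2\min\{i^{-4},\chi(c)\}.$$
This function is bounded and tends to $0$ by dominated convergence.

It remains to account for truncation. Let $Z\sim\mathcal N(0,1)$. For $x\ge0$ we have $\mathbb E(Z-x)_+\le\varphi(x)/(1+x^2)$. By symmetry and (6),
$$2c-\mathbb L_Q(d_T)\le2\sum_{j=1}^{N-1}p_j\,\mathbb E\{Z-\Delta-2c(j-1)\}_+\le\frac{C\varphi(\Delta)}{(1+\Delta^2)N^3}.$$
Since $R(\tau)\ge\mathbb L_Q(d^Q)$, the proposition follows. □

### 4.5 Theorem 3 and Corollary 1

**Proof of Theorem 3.** Note that $0\le dr_\nu/d\nu\le C/(c\nu^3)$.

For part 1 we have $N\ge3$. Since $4c\ge1.5/c$, Proposition 1 applies with $N+4$ in place of $N$. As $K$ is bounded, this gives the upper bound. Proposition 2 applies with $N-1$ in place of $N$. Then $\Delta>c$ and $\varphi(\Delta)\le C/c$, which gives the lower bound.

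For part 2, once $c\ge1.5$, both propositions apply with $N$ itself. We have $K\to0$ and $\chi_1(c)\to0$. Also $\Delta\ge\sqrt{2\log c}$ implies $c\varphi(\Delta)/(1+\Delta^2)\to0$. □

**Proof of Corollary 1.** Write $\tau=(N-1+t)c$ with $0<t\le1$. Expanding $r_N$ gives
$$r_N=2c-\frac{c\pi^2}{\tau^2}+\frac{2\pi^2c^2(2-t)}{\tau^3}+O\Big(\frac{c^3}{\tau^4}\Big).$$
Together with (2), this proves the first assertion.

Now take $t=1/4$ or $t=3/4$. For small $\alpha$, part 2 of Theorem 3 applies for every $N\ge2$. So as $N\to\infty$, all limit points of
$$\frac{\tau^3\{R(\tau)-2c+c\pi^2/\tau^2\}}{2\pi^2c^2}$$
lie within a distance of $2-t$ that tends to $0$ with $\alpha$. For small $\alpha$, the two sequences therefore have no common limit. □

### 4.6 Theorem 4

Translating $X$ by a constant, we may assume $\bar\omega=0$. Constants in this section may depend on $f$, $\alpha$, $U$ and the function $u$ chosen below, but not on $\tau$.

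Let $\Lambda=\log(f/k)$. For small $s_0$, the flow of $\nabla\Lambda/|\nabla\Lambda|^2$ gives $C^1$ coordinates $y=y(\omega,s)$ on $\mathcal N=\{|\Lambda|<s_0\}$, with $\omega\in\Sigma$ and $s=\Lambda(y)$. In these coordinates $dy=j(\omega,s)\,ds\,m(d\omega)$, where $j$ is continuous and $j(\omega,0)=1$.

**Upper bound.** Let $B$ be the bounded set $\{\Lambda>-s_0\}$. For a function $e$ with small $C^1$ norm $\varepsilon$, put
$$A[e]=\{y\in B:\Lambda(y)>e(y)\}.$$
This set contains $\{\Lambda\ge s_0\}$. It meets the fiber over $\omega$ in $\{s>s_e(\omega)\}$, where $s_e$ solves $s_e=e(y(\omega,s_e))$. Thus $s_e=e(\omega)+O(\varepsilon^2)$.

For $g\in\mathbb R^n$ and $t\in\mathbb R$ near zero, the probability of $A[g\cdot y+t]$ is a $C^1$ function of $(g,t)$. Its gradient at the origin is $(0,-k\,m(\Sigma))$. So there is a $C^1$ function $t(g)$, with $t(0)=0$ and $\nabla t(0)=0$, such that $A_g=A[g\cdot y+t(g)]$ has probability $1-\alpha$. Since $A_g$ and $A$ have equal probability,
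$$|A_g|-V=\int_{A_g\triangle A}|1-f/k|=\tfrac12g^{\mathsf T}Mg+o(|g|^2).\tag{8}$$

Fix $\gamma>1$. Let $u>0$ be the principal Dirichlet eigenfunction of $-\mathrm{div}(M\nabla)$ on $\gamma U$, whose eigenvalue is $\lambda/\gamma^2$. It is smooth and positive on a neighborhood of $\overline U$. Put $g(\zeta)=2\nabla_\zeta\log u(\zeta/\tau)$. Then $g$ and its first two derivatives are $O(\tau^{-1})$, $O(\tau^{-2})$ and $O(\tau^{-3})$, uniformly within a bounded distance of $\Theta$.

Accept $\zeta$ when $X-\zeta\in A_{g(\zeta)}$. The coverage is $1-\alpha$. The confidence set at $x$ is empty unless $x$ is within a bounded distance of $\Theta$. In that case it is contained in $x-A[e_x]$, where
$$e_x(y)=g(x-y)\cdot y+t(g(x-y))=g(x)\cdot y+t(g(x))-y^{\mathsf T}Dg(x)\,y+o(\tau^{-2}),$$
uniformly in such $x$ and in $y\in B$. Comparing fibers and using (8),
$$|A[e_x]|=V+\tfrac12g^{\mathsf T}Mg+\mathrm{tr}(M\,Dg)+o(\tau^{-2}).$$
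The two middle terms sum to
$$\frac{2}{\tau^{2}}\,\frac{\mathrm{div}(M\nabla u)}{u}(x/\tau)=-\frac{2\lambda}{\gamma^2\tau^2}.$$
Letting $\gamma\downarrow1$ proves the upper bound, for every $x$.

**Lower bound.** Take $u\in C_c^\infty(U)$ with $\int u^2=1$. Use the prior density $p(\theta)=\tau^{-n}u(\theta/\tau)^2$, whose marginal density is $q=p*f$.

Extend a given procedure $d$ by setting $d(\zeta,x)=1_A(x-\zeta)$ for $\zeta\notin\Theta$. The support of $p$ is at distance of order $\tau$ from the complement of $\Theta$, and $f$ has a finite second moment. So the extension adds only $o(\tau^{-2})$ to the Bayes risk.

For any density $q$, define
$$W_q(x,y)=q(x-y)\frac{f(y)}k-q(x),\qquad\Xi(q)=\iint\{(W_q)_+-1_A(y)W_q\}\,dx\,dy.$$
Let $D(x,y)=d(x-y,x)-1_A(y)$. The coverage requirement gives $\iint D\,q(x-y)f(y)\,dx\,dy\ge0$. So the Bayes risk of the extended procedure is
$$V+\iint D\,q(x)\,dx\,dy\ \ge\ V-\iint DW_q\,dx\,dy\ \ge\ V-\Xi(q).$$
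The functional $\Xi$ is convex and translation invariant, so Jensen's inequality gives $\Xi(p*f)\le\Xi(p)$. It suffices to show that
$$\tau^2\,\Xi(p)\to2\int\nabla u^{\mathsf T}M\nabla u.\tag{9}$$

Substitute $x=\tau v$, and write $a=u(v-y/\tau)$, $b=u(v)$ and $\rho=f(y)/k$. Then $\Xi(p)=\iint H\,dv\,dy$, where $H=(\rho a^2-b^2)_+$ if $\rho\le1$ and $H=(b^2-\rho a^2)_+$ if $\rho>1$. At almost every zero $v$ of $u$ we have $\nabla u(v)=0$. At such points $H=O(\tau^{-4})$ for bounded $y$.

*The region $y\notin\mathcal N$.* Maximizing over $b$ with $a-b$ fixed gives
$$H\le\frac{\rho(a-b)^2}{|1-\rho|}\le C\rho(a-b)^2.$$
Hence $\tau^2\int H\,dv\le C|y|^2f(y)$, which is integrable in $y$. For fixed $y$, $\tau^2H$ is bounded and has bounded support in $v$. It tends to $0$ almost everywhere, because $H$ eventually vanishes where $b\ne0$. So this region contributes $o(\tau^{-2})$.

*The region $y\in\mathcal N$.* Here $|a-b|\le C_1/\tau$ for a constant $C_1$, and $H\le|a^2-b^2|$. Also $H=0$ unless $|s|\le|\log(a^2/b^2)|$.

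If $|b|\le2C_1/\tau$, then $H\le C\tau^{-2}$. Otherwise $H\le C|b|/\tau$, and $H$ vanishes unless $|s|\le C/(\tau|b|)$. In both cases $\tau^2\int_{\mathcal N}H\,dy\le C$, and $v$ ranges over a bounded set.

Fix $v$ with $b\ne0$, and put $g=2\nabla u(v)/b$. For $s=O(1/\tau)$,
$$\rho a^2-b^2=b^2\{s-g\cdot\omega/\tau+O(\tau^{-2})\}.$$
Therefore
$$\tau^2\int_{\mathcal N}H\,dy\to\frac{b^2}2\int_\Sigma(g\cdot\omega)^2\,m(d\omega)=2\nabla u(v)^{\mathsf T}M\nabla u(v).$$
Bounded convergence proves (9). Taking the infimum over $u$ completes the proof. □
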